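\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Ge}[1]{\mathsf{G}(#1)}
\newcommand{\Ga}[1]{\mathsf{G}^{\mathtt{a}}(#1)}
\newcommand{\Hi}[1]{\mathsf{H}(#1)}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Voc}{\mathsf{Voc}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\lt}{^{\mathsf{l}}}
\newcommand{\rt}{^{\mathsf{r}}}

\title{A Short Syntactic Proof of Analytic Cut\\ in Epistemic Logics with Distributed Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
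\maketitle

\begin{abstract}
Distributed knowledge is what a group would know after pooling the information of its members. Murai, Liu and Sano showed that their sequent calculi for distributed knowledge over $\mb{K45}$, $\mb{KD45}$ and $\mb{S5}$ have the analytic cut property: every cut formula can be taken to be a subformula of the conclusion of the cut. Their proof constructs countermodels, and they noted that a syntactic proof was lacking. This paper gives a syntactic proof of about one page, which treats the three calculi together and uses no semantics. Before a non-analytic cut is removed, the other subformulas involved are added to its conclusion. The enlarged conclusion then selects one premise of the cut and supplies one set of formulas to replace the cut formula in it. Craig interpolation, for variables and agents, follows by Maehara's method. Both proofs also cover the extensions of the three calculi with the global modality.
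\end{abstract}

\section{Introduction}

Distributed knowledge describes the combined information of a group of agents~\cite{FHMV}. If each agent $a$ has an accessibility relation $R_a$, the formula $D_G\varphi$ says that $\varphi$ holds at every state accessible by $\bigcap_{a\in G}R_a$. A larger group therefore knows at least as much as a smaller one. In a proof system, this makes the modalities of different groups interact.

In a \emph{sequent calculus}~\cite{Gentzen}, the subformula property is usually obtained by eliminating the rule
\[
\frac{\Gamma\Rightarrow\Delta,\varphi\qquad \varphi,\Pi\Rightarrow\Sigma}{\Gamma,\Pi\Rightarrow\Delta,\Sigma}\ (Cut).
\]
It is enough, however, to make every cut \emph{analytic}, meaning that $\varphi$ is a subformula of the conclusion of that cut. A calculus in which this is always possible has the \emph{analytic cut property}.

Among the modal logics, $\mb{K45}$ and $\mb{KD45}$ have cut-free calculi~\cite{Shvarts}, whereas the standard calculus for $\mb{S5}$ needs cut~\cite{OM}. Takano proved the analytic cut property for $\mb{S5}$ by transforming derivations~\cite{Takano92}, and later developed a semantic method based on partial valuations~\cite{Takano01,Takano18}. Ciabattoni, Lang and Ramanayake~\cite{CLR22,CLR23} simplified and generalized the syntactic method. They trace the cut formula to the inferences that introduce it, collect the contexts of these inferences, substitute from them into both premises, and combine the resulting derivations by further cuts. Their general theorem concerns rules that pass their context to the premises unchanged. The rules for $\mb{K45}$ and $\mb{KD45}$ considered below do not have this form.

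For distributed knowledge, calculi with group-indexed operators were given by Murai and Sano~\cite{MS20}. Murai, Liu and Sano~\cite{MLS} studied the calculi $\Ge{\mb{K45}_D}$, $\Ge{\mb{KD45}_D}$ and $\Ge{\mb{S5}_D}$. They showed that all three need cut and that all three have the analytic cut property. Their proof of the latter uses soundness, a Lindenbaum lemma, a pseudo model built from partial valuations, a verification of its frame conditions, an existence lemma and a truth lemma. For the global modality they modify the model. In their conclusion they remark that no syntactic proof in the style of~\cite{Takano92} is available, and point to the group parameter as the apparent obstacle.

This paper proves their analytic cut theorem from the rules alone. The proof consists of Lemma~\ref{lem:replace} and the short induction in Theorem~\ref{thm:main}. It borrows from both earlier methods. Saturating a sequent is the idea behind Takano's partial valuations, and the part of a saturated sequent that concerns a group $G$ already appears in the existence lemma of~\cite{MLS}. From~\cite{Takano92,CLR22,CLR23} come the induction on the cut formula and the idea of replacing that formula by a context. The treatment of cuts met during the replacement follows the ``irredundance'' and ``reductivity'' observations of~\cite{CLR22}. The new step is to saturate \emph{before} replacing. The replacement can then be read off the conclusion of the cut, and only one premise has to be transformed for each saturated conclusion. No model is built, and no contexts are collected or combined.

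Section~\ref{sec:prelim} fixes the language, and Section~\ref{sec:calculi} gives the calculi in a uniform notation. Section~\ref{sec:acut} proves the analytic cut property and recovers the completeness theorem of~\cite{MLS} for pseudo frames. Section~\ref{sec:craig} derives Craig interpolation, Section~\ref{sec:global} adds the global modality, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix a countably infinite set of propositional variables and a non-empty finite set $\mathsf{Ag}$ of agents. Until Section~\ref{sec:global}, a \emph{group} is a non-empty subset of $\mathsf{Ag}$. Formulas are given by
\[
\varphi::=p\mid\bot\mid\neg\varphi\mid\varphi\to\varphi\mid D_G\varphi ,
\]
where $G$ is a group; the other connectives are abbreviations. We write $\Sub(\varphi)$ for the set of subformulas of $\varphi$, and extend this notation to sets and sequents by taking unions. A set $\Xi$ is \emph{subformula-closed} if $\Sub(\Xi)=\Xi$. Throughout, $\Lambda\in\{\mb{K45}_D,\mb{KD45}_D,\mb{S5}_D\}$ unless stated otherwise.

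The rest of this section is needed only for the completeness result, Corollary~\ref{cor:complete}.

\begin{definition}
A \emph{pseudo frame} is a non-empty set with a binary relation $R_G$ for each group $G$, such that $R_H\subseteq R_G$ whenever $G\subseteq H$. The operator $D_G$ is interpreted as the box of $R_G$. The class $\mathbb{P}_\Lambda$ consists of the pseudo frames in which every $R_G$ is transitive and Euclidean; in addition, every $R_{\{a\}}$ is serial if $\Lambda=\mb{KD45}_D$, and every $R_G$ is reflexive if $\Lambda=\mb{S5}_D$.
\end{definition}

\begin{definition}
The Hilbert system $\Hi{\Lambda}$ has all tautologies, modus ponens, necessitation for each $D_G$, and the schemes
\[
\begin{array}{llll}
(\mathtt{K}) & D_G(\varphi\to\psi)\to(D_G\varphi\to D_G\psi), &
(\mathtt{Incl}) & D_G\varphi\to D_H\varphi\quad(G\subseteq H),\\
(\mathtt{4}) & D_G\varphi\to D_GD_G\varphi, &
(\mathtt{5}) & \neg D_G\varphi\to D_G\neg D_G\varphi .
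\end{array}
\]
For $\mb{KD45}_D$ we add $\neg D_{\{a\}}\bot$, and for $\mb{S5}_D$ we add $D_G\varphi\to\varphi$.
\end{definition}

\begin{fact}\label{fact:hilbert}
Every formula valid in $\mathbb{P}_\Lambda$ is a theorem of $\Hi{\Lambda}$.
\end{fact}
\begin{proof}
A normal modal logic axiomatized by Sahlqvist formulas is complete for the class of frames they define~\cite[Theorem~4.42]{BdRV}. The axioms other than $(\mathtt{K})$ are equivalent to the usual Sahlqvist axioms for the conditions defining $\mathbb{P}_\Lambda$.
\end{proof}

\section{Sequent Calculi for Distributed Knowledge Logics}\label{sec:calculi}

As in~\cite{CLR23}, we mark the side of a formula by a sign. A \emph{sequent} is a finite set of \emph{signed formulas} $\varphi\lt$ and $\varphi\rt$, and $\Gamma\Rightarrow\Delta$ stands for $\{\varphi\lt\mid\varphi\in\Gamma\}\cup\{\varphi\rt\mid\varphi\in\Delta\}$. Commas denote union. A \emph{$G$-context} is a sequent $C$ all of whose formulas have the form $D_H\theta$ with $H\subseteq G$. For such $C$, put
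\[
C^{+}:=C\cup\{\theta\lt\mid (D_H\theta)\lt\in C\text{ for some }H\}.
\]

\begin{definition}\label{dfn:calculi}
The \emph{axiom}, \emph{weakening} and \emph{cut} are
\[
\frac{}{\theta\lt,\theta\rt}\ (\mathtt{id})
\qquad
\frac{S}{S,S'}\ (w)
\qquad
\frac{S,\theta\lt\qquad S,\theta\rt}{S}\ (Cut).
\]
A \emph{local rule} infers $S,\beta$ from $S,P_1$ and \dots\ and $S,P_k$, where $S$ is arbitrary and the \emph{principal formula} $\beta$ and the sets $P_i$ are as follows:
\[
\begin{array}{l|l|l}
\text{rule} & \beta & P_1,\dots,P_k\\ \hline
(\bot) & \bot\lt & \text{none }(k=0)\\
(\neg\Rightarrow) & (\neg\psi)\lt & \{\psi\rt\}\\
(\Rightarrow\neg) & (\neg\psi)\rt & \{\psi\lt\}\\
(\to\Rightarrow) & (\psi\to\chi)\lt & \{\psi\rt\},\ \{\chi\lt\}\\
(\Rightarrow\to) & (\psi\to\chi)\rt & \{\psi\lt,\chi\rt\}\\
(D\Rightarrow) & (D_G\psi)\lt & \{\psi\lt\}
\end{array}
\]
The \emph{modal rules} are
\[
\frac{C^{+},\chi\rt}{C,(D_G\chi)\rt}\ (\Rightarrow D)\quad\text{for a $G$-context $C$},
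\qquad\qquad
\frac{C^{+}}{C}\ (D)\quad\text{for an $\{a\}$-context $C$}.
\]
The principal formula of $(\Rightarrow D)$ is $(D_G\chi)\rt$, and $(D)$ has none. The calculus $\Ge{\mb{K45}_D}$ has all these rules except $(D)$ and $(D\Rightarrow)$. Adding $(D)$ gives $\Ge{\mb{KD45}_D}$, and adding $(D\Rightarrow)$ instead gives $\Ge{\mb{S5}_D}$.
\end{definition}

\begin{remark}\label{rem:same}
These are the calculi of~\cite[Definition~3.1]{MLS}, up to two changes of presentation. First, that paper uses multisets, splits the contexts of two-premise rules, and states $(\bot)$ without context. Weakening and contraction translate between the two formats without changing the set of formulas in the conclusion of any cut. Second, its right rule for $\mb{S5}_D$ has the premise $C,\chi\rt$. This sequent yields $C^{+},\chi\rt$ by weakening, and follows from it by $(D\Rightarrow)$. So both changes preserve derivability, and also derivability with analytic cuts only.
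\end{remark}

From now on, weakenings are usually left implicit. The next proposition is again needed only for Corollary~\ref{cor:complete}.

\begin{proposition}\label{prop:hilbert}
If $\varphi$ is a theorem of $\Hi{\Lambda}$, then $\Rightarrow\varphi$ is derivable in $\Ge{\Lambda}$.
\end{proposition}
\begin{proof}
The propositional rules give the tautologies, cut gives modus ponens, and $(\Rightarrow D)$ gives necessitation. For $(\mathtt{K})$, $(\mathtt{Incl})$, $(\mathtt{4})$ and $(\mathtt{5})$, apply $(\Rightarrow D)$ and then propositional rules to
\[
\varphi\to\psi,\varphi\Rightarrow\psi,\qquad \varphi\Rightarrow\varphi,\qquad D_G\varphi\Rightarrow D_G\varphi,\qquad \Rightarrow D_G\varphi,\neg D_G\varphi,
\]
respectively. The remaining two axioms come from $\bot\Rightarrow$ by $(D)$ and from $\varphi\Rightarrow\varphi$ by $(D\Rightarrow)$.
\end{proof}

\section{Analytic Cut Property of $\Ge{\mb{K45}_D}$, $\Ge{\mb{KD45}_D}$ and $\Ge{\mb{S5}_D}$}\label{sec:acut}

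\begin{definition}
A cut on $\theta$ with conclusion $S$ is \emph{analytic} if $\theta\in\Sub(S)$. Let $\Ga{\Lambda}$ be $\Ge{\Lambda}$ with only analytic cuts, and write $\vdash S$ for derivability in $\Ga{\Lambda}$. Cut on $\theta$ is \emph{admissible} if, for every $S$, $\vdash S,\theta\lt$ and $\vdash S,\theta\rt$ together imply $\vdash S$.

A \emph{$\Xi$-sequent} is a sequent whose formulas lie in $\Xi$. It is \emph{total} if each member of $\Xi$ occurs in it with at least one sign.
\end{definition}

The following lemma says that a cut with a total conclusion needs only one of its premises.

\begin{lemma}\label{lem:replace}
Suppose that cut is admissible on every proper subformula of $\varphi$. Let $\Xi$ be a finite subformula-closed set that contains these subformulas but not $\varphi$, and let $T$ be a total $\Xi$-sequent. Then there is $\alpha\in\{\varphi\lt,\varphi\rt\}$ such that $\vdash T,\alpha$ implies $\vdash T$.
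\end{lemma}

\begin{proof}
We choose $\alpha$ together with a set $U\subseteq T$ that will replace it.
\begin{itemize}
\item If $\varphi=D_G\psi$, let $U$ be the largest $G$-context included in $T$. Put $\alpha:=\varphi\lt$ if
\begin{equation}\label{eq:test}
\vdash U^{+},\psi\rt,
\end{equation}
and $\alpha:=\varphi\rt$ otherwise.
\item If $\varphi$ is not of this form, let $U:=T$. Put $\alpha:=\varphi\lt$ if $\varphi=\neg\psi$ and $\psi\rt\in T$, or if $\varphi=\psi\to\chi$ and $T$ contains $\psi\rt$ or $\chi\lt$. Otherwise put $\alpha:=\varphi\rt$. Since $T$ is total, any local rule with principal formula $\alpha$ has $P_i\subseteq U$ for some $i$.
\end{itemize}
Write $X^{\circ}$ for $X\setminus\{\alpha\}$. It suffices to prove the following claim and apply it to $X=T,\alpha$.

\medskip\noindent\textbf{Claim.} \emph{If $X^{\circ}$ is a $\Xi$-sequent and $\vdash X$, then $\vdash X^{\circ},U$.}

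\medskip\noindent
We use induction on the derivation of $X$. If $\alpha\notin X$, weakening suffices, so let $\alpha\in X$. As $\varphi$ occurs in $X$ with one sign only, $X$ is not an instance of $(\mathtt{id})$. If the last rule is weakening, apply the induction hypothesis to its premise. If it is a cut on $\varphi$, apply the induction hypothesis to the premise that equals $X$. Any other rule adds only formulas of $\Xi$ in its premises, so the induction hypothesis applies to all of them. Four cases remain.

\begin{enumerate}
\item \emph{A cut on $\theta\neq\varphi$, or a local rule in which $\alpha$ is not principal.} Apply the induction hypothesis and then the same rule. For a cut this is allowed, because $\theta\in\Sub(X)$: either $\theta\in\Sub(X^{\circ})$ and the new cut is analytic, or $\theta$ is a proper subformula of $\varphi$.

\item \emph{A local rule in which $\alpha$ is principal.} The induction hypothesis gives $\vdash X^{\circ},P_i,U$ for each $i$. If the rule is propositional, some $P_i$ is included in $U$ and we are done. If it is $(D\Rightarrow)$, then $\alpha=(D_G\psi)\lt$, so \eqref{eq:test} holds. A cut on $\psi$ gives $\vdash X^{\circ},U^{+}$, and applications of $(D\Rightarrow)$ reduce $U^{+}$ to $U$.

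\item \emph{A modal rule in which $\alpha$ is not principal.} Let the premise be $C^{+},Q$, where $C$ is the $H$-context of the rule and $Q$ is $\{\chi\rt\}$ or empty. Since $\alpha\in C$, we have $\varphi=D_G\psi$ with $G\subseteq H$. Hence $C^{\circ},U$ is also an $H$-context, and the same rule yields $X^{\circ},U$ once we have
\[
\vdash (C^{\circ})^{+},U^{+},Q .
\]
If $\alpha=\varphi\rt$, this follows from the induction hypothesis by weakening. If $\alpha=\varphi\lt$, the induction hypothesis gives $\vdash (C^{\circ})^{+},\psi\lt,Q,U$, and we cut on $\psi$ with \eqref{eq:test}.

\item \emph{The rule $(\Rightarrow D)$ with principal formula $\alpha=(D_G\psi)\rt$.} Here $X^{\circ}$ is a $G$-context, and the induction hypothesis gives $\vdash (X^{\circ})^{+},\psi\rt,U$. If $X^{\circ}\subseteq U$, then \eqref{eq:test} follows by weakening, contrary to the choice of $\alpha$. So some member of $X^{\circ}$ is not in $U$. Its formula lies in $\Xi$ and has the form $D_H\theta$ with $H\subseteq G$. Since $T$ is total, this formula occurs in $U$ with the opposite sign. Thus $X^{\circ},U$ is a weakening of $(\mathtt{id})$.\qedhere
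\end{enumerate}
\end{proof}

\begin{theorem}[Analytic cut property]\label{thm:main}
Let $\Lambda\in\{\mb{K45}_D,\mb{KD45}_D,\mb{S5}_D\}$. Cut on every formula is admissible in $\Ga{\Lambda}$. Hence every sequent derivable in $\Ge{\Lambda}$ is derivable in $\Ga{\Lambda}$.
\end{theorem}

\begin{proof}
We use induction on the cut formula $\varphi$. Suppose $\vdash S,\varphi\lt$ and $\vdash S,\varphi\rt$. If $\varphi\in\Sub(S)$, the cut is analytic. Otherwise put $\Xi:=\Sub(S)\cup(\Sub(\varphi)\setminus\{\varphi\})$. This set is subformula-closed and does not contain $\varphi$.

Every total $\Xi$-sequent $T\supseteq S$ is derivable, by Lemma~\ref{lem:replace}, because both $T,\varphi\lt$ and $T,\varphi\rt$ are derivable by weakening. We obtain $S$ from these sequents by cutting on the members of $\Xi$ one at a time. Each such cut has a conclusion that includes $S$. It is therefore analytic if its formula lies in $\Sub(S)$, and admissible by the induction hypothesis if not.
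\end{proof}

The proof is effective. Only finitely many sequents can occur in an analytic derivation of a given sequent, so the test \eqref{eq:test} is decidable.

In~\cite{MLS}, Theorem~\ref{thm:main} is deduced from the completeness of $\Ga{\Lambda}$. Here the order is reversed.

\begin{corollary}\label{cor:complete}
If $\bigwedge\Gamma\to\bigvee\Delta$ is valid in $\mathbb{P}_\Lambda$, then $\Gamma\Rightarrow\Delta$ is derivable in $\Ga{\Lambda}$.
\end{corollary}
\begin{proof}
By Fact~\ref{fact:hilbert} and Proposition~\ref{prop:hilbert}, $\Ge{\Lambda}$ derives $\Rightarrow\bigwedge\Gamma\to\bigvee\Delta$. Propositional rules and a cut give $\Gamma\Rightarrow\Delta$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Craig Interpolation Theorem}\label{sec:craig}

We now obtain the interpolation theorem of~\cite{MLS}; that paper also discusses its earlier proofs. The argument is Maehara's~\cite{Maehara}, with analytic cuts treated as in~\cite{Ono} and the modal interpolant chosen as in~\cite{MS20,MLS}.

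\begin{definition}
Let $\Voc(X)$ be the set of variables and agents occurring in a formula or sequent $X$. An \emph{interpolant} for a pair $(X_1;X_2)$ of sequents is a formula $\gamma$ such that $X_1,\gamma\rt$ and $\gamma\lt,X_2$ are derivable in $\Ge{\Lambda}$ and $\Voc(\gamma)\subseteq\Voc(X_1)\cap\Voc(X_2)$.
\end{definition}

\begin{lemma}\label{lem:maehara}
If $X$ is derivable in $\Ge{\Lambda}$ and $X\subseteq X_1\cup X_2$, then $(X_1;X_2)$ has an interpolant.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:main}, we may use induction on an analytic derivation of $X$. The case of weakening is immediate. Enlarging $X_1$ or $X_2$ preserves interpolants, so we may assume that they partition $X$. We may also exchange them, at the cost of negating the interpolant. If $X_1$ is empty, $\neg\bot$ is an interpolant, so assume both are non-empty. For $(\mathtt{id})$, the pair is $(\theta\lt;\theta\rt)$ up to exchange, and $\theta$ is an interpolant.

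Suppose the last rule is a local rule or an analytic cut, whose premises add $P_1,\dots,P_k$ to the context. By symmetry, let the principal formula lie in $X_1$, or the cut formula in $\Sub(X_1)$. Then $\Voc(P_i)\subseteq\Voc(X_1)$. Take an interpolant $\gamma_i$ for each pair $(X_1,P_i\,;X_2)$, and let $\gamma$ be their disjunction ($\bot$ if $k=0$). Then $\gamma\lt,X_2$ and all the sequents $X_1,P_i,\gamma\rt$ are derivable, and the same rule gives $X_1,\gamma\rt$.

Suppose the last rule is modal, with $G$-context $C$ and premise $C^{+},Q$. Let $H_i\subseteq G$ be the union of the groups of the outermost operators in $X_i$. By symmetry, we may assume that $H_1\subseteq H_2$ and that the principal formula, if any, lies in $X_2$. Indeed, for $(\Rightarrow D)$ the side with the principal formula has $H_i=G$, and for $(D)$ the group $G$ is a singleton. Put $C_2:=C\cap X_2$, and take an interpolant $\gamma$ for $(X_1^{+};C_2^{+},Q)$. The rule $(\Rightarrow D)$ gives $X_1,(D_{H_1}\gamma)\rt$. The last rule, applied with the $G$-context $(D_{H_1}\gamma)\lt,C_2$, gives $(D_{H_1}\gamma)\lt,X_2$. Since $H_1\subseteq H_2$, the agents of $H_1$ occur on both sides. So $D_{H_1}\gamma$ is an interpolant.
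\end{proof}

\begin{theorem}\label{thm:craig}
If $\Ge{\Lambda}$ derives $\Rightarrow\varphi\to\psi$, then it derives $\Rightarrow\varphi\to\gamma$ and $\Rightarrow\gamma\to\psi$ for some $\gamma$ whose variables and agents all occur in both $\varphi$ and $\psi$.
\end{theorem}
\begin{proof}
A cut with $\varphi\to\psi,\varphi\Rightarrow\psi$ gives $\varphi\Rightarrow\psi$. Apply Lemma~\ref{lem:maehara} to $(\varphi\lt;\psi\rt)$, and then $(\Rightarrow\to)$.
\end{proof}

\section{Adding Global Modality}\label{sec:global}

Now admit $\emptyset$ as a group, and write $\A$ for $D_\emptyset$. This operator is read as the global modality. Define $\Ge{\mb{K45}_{D\A}}$, $\Ge{\mb{KD45}_{D\A}}$ and $\Ge{\mb{S5}_{D\A}}$ by Definition~\ref{dfn:calculi} in the enlarged language, with the rule $(D\Rightarrow)$ for $G=\emptyset$ included in all three.

These are the calculi of~\cite[Section~6]{MLS}.\footnote{We take the $\mb{KD45}$ calculus there to extend $\Ge{\mb{K45}_{D\A}}$, so that it includes the rules for $\A$.} The left and right rules for $\A$ in that paper correspond to $(D\Rightarrow)$ and $(\Rightarrow D)$ for $G=\emptyset$. Its other modal rules allow side formulas $\A\theta$ on either side, as our $G$-contexts now do. The only further difference is that its premises do not add $\theta\lt$ for a side formula $(\A\theta)\lt$. As in Remark~\ref{rem:same}, weakening and the left rule for $\A$ translate between the two versions without cuts.

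\begin{theorem}
Let $\Lambda\in\{\mb{K45}_{D\A},\mb{KD45}_{D\A},\mb{S5}_{D\A}\}$. Every sequent derivable in $\Ge{\Lambda}$ is derivable in $\Ga{\Lambda}$. Lemma~\ref{lem:maehara} and Theorem~\ref{thm:craig} also hold for $\Ge{\Lambda}$.
\end{theorem}
\begin{proof}
The proofs of Lemma~\ref{lem:replace}, Theorem~\ref{thm:main}, Lemma~\ref{lem:maehara} and Theorem~\ref{thm:craig} never use that groups are non-empty. Only case~2 of Lemma~\ref{lem:replace} depends on which groups have the rule $(D\Rightarrow)$. It requires that if $G$ has this rule, then so does every group $H\subseteq G$. This holds in all three calculi, since the rule is present either for all groups or for $\emptyset$ alone.
\end{proof}

\section{Conclusion}\label{sec:concl}

The analytic cut property of all six calculi follows from one replacement lemma. The group parameter causes no difficulty, because a modal rule that accepts $D_G\psi$ in its context also accepts every $G$-context.

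Two questions remain. First, saturation may branch exponentially at each cut that is removed, and we have not determined how much growth of derivations is unavoidable. Second, Murai, Liu and Sano propose studying intuitionistic versions of these logics and extensions with comparative knowledge. It would be useful to know whether Lemma~\ref{lem:replace} has a counterpart in those settings.

\end{document}
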